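# Oddness need not force strong convergence of the proximal point algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Baillon, Bruck and Reich, the resolvent iterates of an odd maximal monotone operator on a Hilbert space converge strongly. Tang (J. Inequal. Appl. 2019:17) invokes this theorem for the split common null point problem between a Hilbert space and a Banach space. We examine how far it extends to monotone operators in Banach spaces.

Let $H$ be an infinite-dimensional Hilbert space, and let $E$ be reflexive, smooth and strictly convex. We prove that the proximal point algorithm with the generalized resolvent converges strongly for every odd maximal monotone operator on $H\oplus_2E$ if and only if $E$ is a Hilbert space. Thus an arbitrarily small change of the norm of $\ell_2$ in two coordinates can destroy the theorem. It also fails in $\ell_p$ and $L_p(0,1)$ for $1<p<\infty$, $p\ne2$.

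Strong convergence survives for odd angle-bounded operators in uniformly convex smooth spaces. It also survives for Tang's inertial algorithm with odd operators and a constant step size in $(0,2/\|T\|^2)$.

**MSC:** 47H05; 47J25; 46C15; 65J15

**Keywords:** Split common null point problem; Odd monotone operator; Generalized resolvent; Strong convergence; Characterization of Hilbert spaces

## 1 Introduction

Given maximal monotone operators $A$, $B$ and a bounded linear operator $T$, the split common null point problem of Byrne, Censor, Gibali and Reich [1] asks for a point $x$ with

$$0\in Ax\quad\text{and}\quad 0\in B(Tx). \tag{1.1}$$

In Hilbert spaces, their iteration

$$x_{n+1}=J_r^A\bigl(x_n-\lambda T^*(I-J_r^B)Tx_n\bigr),\qquad 0<\lambda\|T\|^2<2, \tag{1.2}$$

converges weakly when (1.1) is solvable. It converges strongly when $A$ and $B$ are odd [1, Theorem 4.3]. The latter fact rests on the theorem of Baillon, Bruck and Reich [2, Theorem 1.1]: *the iterates of an odd, nonexpansive, asymptotically regular mapping on a uniformly convex space converge strongly.*

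This use of symmetry goes back to Bruck [3] and Baillon [4]; see also Brézis and Lions [5]. Its linear case was recently refined in [6, 7]. Without symmetry, strong convergence fails even in $\ell_2$ [8–11].

Tang [12] let $B$ act on a Banach space, with duality mapping $J$ and metric resolvent $Q_\mu^B$, and considered

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=J_r^A\bigl(w_n-\lambda_nT^*J(I-Q_\mu^B)Tw_n\bigr). \tag{1.3}$$

Remark 3.5 of [12] asserts strong convergence for odd operators, again by [2]. However, in a Banach space neither the metric resolvent nor the generalized resolvent $J_r^A=(J+rA)^{-1}J$ need be nonexpansive; see [13] for the properties they do have. So [2] does not apply directly.

The difficulty is sharper when $A$ also acts on a Banach space, the setting of [14]. The direct analogue of (1.2) is then

$$x_{n+1}=J_r^AJ^{-1}\bigl(Jx_n-\lambda T^*J(I-Q_\mu^B)Tx_n\bigr). \tag{1.4}$$

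For $B=0$ this is the proximal point algorithm. Kamimura, Kohsaka and Takahashi [15] proved its weak convergence in uniformly convex, uniformly smooth spaces whose duality mapping is weakly sequentially continuous. We know of no earlier result that settles the following question.

**Question 1.1** Does oddness force strong convergence of resolvent algorithms for monotone operators in Banach spaces, at least in spaces very close to Hilbert space?

The answer is negative. Theorem 3.4 gives a counterexample in every reflexive, smooth, strictly convex space that contains isometrically either $\ell_2\oplus_2Z$, with $Z$ a non-Euclidean plane, or $\ell_p$ with $p\ne2$. This yields an isometric characterization of Hilbert spaces (Theorem 3.5). In contrast, when $A$ acts on a Hilbert space and the step size is a constant in $(0,2/\|T\|^2)$, Tang's assertion is true for every reflexive, smooth, strictly convex target space (Theorem 3.7).

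Resolvent iteration damps fast oscillations much more than slow ones. We use a non-Euclidean plane to convert an oscillation into a slower one with almost no loss, and we repeat the conversion so that the total damping is finite.

Several ideas are borrowed. Frequency conversion by a lossless nonlinear element is classical in circuit theory [16]. Chains of resonances transfer energy in the work of Colliander et al. [17]. Prescribing an orbit first and extending the operator afterwards goes back to [8], and slowly turning curves on the sphere appear in [10].

Section 2 contains the tools. Section 3 proves the main results, and Sect. 4 applies them to split problems. Section 5 gives concrete spaces.

## 2 Preliminaries

All spaces are real. We call a Banach space $X$ *regular* if it is reflexive, smooth and strictly convex. Its normalized duality mapping $J$ is then bijective, strictly monotone and norm-to-weak continuous. For a maximal monotone $A\subset X\times X^*$, the resolvents

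$$J_r^A=(J+rA)^{-1}J,\qquad Q_\mu^A=(I+\mu J^{-1}A)^{-1}$$

are single-valued and defined everywhere [13, 18].

The operator $A$ is *odd* if $A(-x)=-Ax$. If it is also monotone, then $\langle x,x^*\rangle\ge0$ on its graph. Hence $0\in A0$ when it is maximal.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Lemma 2.1** ([19]) *Let $\{u_n\}$ and $\{v_n\}$ be bounded sequences in a uniformly convex smooth space. If $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*

We call $\{x_n\}_{n\ge0}$ *admissible* if the functionals $a_n=Jx_{n-1}-Jx_n$ satisfy

$$|\langle x_k,a_n\rangle+\langle x_n,a_k\rangle|\le\langle x_n,a_n\rangle+\langle x_k,a_k\rangle\qquad(n,k\ge1). \tag{2.1}$$

This condition involves only the numbers $\langle x_k,Jx_n\rangle$. It is therefore preserved by linear isometric embeddings into smooth spaces.

**Lemma 2.2** *Let $\{x_n\}$ be admissible in a regular space, and let $r>0$. Then $x_n=(J_r^A)^nx_0$ for some odd maximal monotone operator $A$.*

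*Proof* By (2.1), the pairs $\pm(x_n,a_n/r)$ and $(0,0)$ form a symmetric monotone set. By Zorn's lemma it lies in a set $A$ that is maximal among symmetric monotone sets.

Suppose $(x,x^*)$ is monotonically related to $A$. Then so is $(-x,-x^*)$, and $\langle x,x^*\rangle\ge0$ because $(0,0)\in A$. Both pairs can thus be added to $A$, so they already belong to it. Hence $A$ is maximal monotone. Finally, $Jx_{n-1}\in Jx_n+rAx_n$. □

Let $1<p<\infty$ and $q=p/(p-1)$. Write $J_px=\|x\|^{p-2}Jx$ and $v^{\langle c\rangle}=|v|^c\operatorname{sgn}v$.

A *curve* with exponent $p$ in a regular space $Y$ is a pair $(x,y)$, where $y:[t_0,\infty)\to Y^*$ is $C^1$, $t_0\ge1$, and $x(t)=J_p^{-1}y(t)$. Its *kernel* and *defect* are

$$g(s,t)=\langle x(t),y(s)\rangle,\qquad \mathcal D(s,t)=\langle x(t),y'(s)\rangle+\langle x(s),y'(t)\rangle .$$

Both are additive under $\ell_p$-sums. In a Hilbert space with $p=2$ we have $\mathcal D=\partial g$, where $\partial:=\partial_s+\partial_t$.

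A curve is *slow* if there are $\kappa\in(0,1]$, $\beta>0$ and $C>0$ such that the following hold, with $\gamma=\kappa/10$, whenever $t_0\le s\le t$:

- **(S1)** $|\mathcal D(s,t)|\le Cs^{-1-2\beta}$.
- **(S2)** $\|y'(s)\|\le Cs^{\gamma-1}$, $\ \|y'(t)-y'(s)\|\le Cs^{2\gamma-2}(t-s)$, and $\|x(t)-x(s)\|\le C\bigl(s^{\gamma-1}(t-s)\bigr)^\kappa$.
- **(S3)** $C^{-1}\le\|x(s)\|\le C$, and $x(t)\rightharpoonup0$ as $t\to\infty$.

The next lemma is the only place where we use that a norm is not Euclidean. We write $[f]$ for the mean of a $2\pi$-periodic function $f$.

**Lemma 2.3** *Let $\varphi:\mathbb R^d\to\mathbb R^d$ be one of the following:*

*(a) $d=2$, and $\varphi$ is the inverse duality mapping of a regular non-Euclidean norm;*

*(b) $d=1$, and $\varphi(v)=v^{\langle q-1\rangle}$ with $q\ne2$.*

*Then there are an odd integer $m\ge3$ and a function $\Xi=\Xi_1+\Xi_m$, with $\Xi_l(\theta)=\operatorname{Re}(c_le^{il\theta})$ and $c_l\in\mathbb C^d$, such that $\Phi=\varphi\circ\Xi$ satisfies*

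$$[\Xi_m'\cdot\Phi]=\tfrac12,\qquad[\Xi_1'\cdot\Phi]=-\tfrac12 . \tag{2.2}$$

*Consequently,*

$$[\Xi'(\cdot+u)\cdot\Phi]+[\Xi'(\cdot-u)\cdot\Phi]=\cos mu-\cos u. \tag{2.3}$$

*Proof* Take $\Xi_1=(\cos,\sin)$ in case (a) and $\Xi_1=\cos$ in case (b). Since $\varphi$ is odd, $\varphi\circ\Xi_1$ has only odd harmonics. If it had only the first, then $\varphi$ would be linear in case (a), by homogeneity, and linear on $[-1,1]$ in case (b). So it has a nonzero harmonic $P$ of some odd order $m\ge3$.

Define $\Xi_m$ by $\Xi_m'=\varepsilon P$. Then $[\Xi_m'\cdot\Phi]=\varepsilon([|P|^2]+o(1))>0$ for small $\varepsilon>0$. By homogeneity we may rescale $\Xi$ to make this mean equal to $1/2$.

Since $\varphi$ is a continuous gradient, $[\Xi'\cdot\Phi]=0$, which gives (2.2). The identity $\Xi_l'(\theta+u)+\Xi_l'(\theta-u)=2\cos(lu)\,\Xi_l'(\theta)$ gives (2.3). □

## 3 Main results

### 3.1 Algorithms

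**Algorithm 3.1** Let $X$ be regular, $A\subset X\times X^*$ maximal monotone, $r>0$ and $x_0\in X$. Compute

$$x_{n+1}=(J+rA)^{-1}Jx_n .$$

**Algorithm 3.2** Let $H$ be a Hilbert space, $E$ regular, and $T:H\to E$ bounded and linear. Let $A$ and $B$ be maximal monotone on $H$ and $E$. Fix $r,\mu>0$, $0<\lambda\|T\|^2<2$ and $x_0,x_1\in H$. Compute (1.3) with $\lambda_n\equiv\lambda$, choosing $\alpha_n\ge0$ so that $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$, as the rule in [12] ensures.

### 3.2 Failure of strong convergence for Algorithm 3.1

We first turn a slow curve into an admissible sequence. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 3.1** *If $Y$ carries a slow curve with exponent $p$, then $Y\oplus_p\mathbb R\oplus_pL_p(\mathbb R)$ contains an admissible, weakly null sequence with $\inf\|x_n\|>0$.*

*Proof* Let $(x^0,y^0)$ be the slow curve. Decreasing $\beta$, we may assume $\beta\le\gamma\le1/10$. For $s<t$ put

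$$h=t-s,\qquad e=s^{-1-\beta},\qquad\sigma=s^{-1/2-\gamma},\qquad w=\min\{1,\sigma^2h^2\}.$$

*Step 1. We add a small curve that absorbs the defect.*

Choose an even function $\psi\ge0$ in $C_c^\infty(-1,1)$ that is nonincreasing on $[0,1]$ and has $\int\psi^q=1$. Put

$$S(u)=\int\psi(v-u)\psi(v)^{q-1}\,dv .$$

This function is smooth, even, nonnegative, compactly supported and nonincreasing on $[0,\infty)$. Moreover $S(0)=1$ and $S''(0)=-(q-1)\int_{\psi>0}\psi'^2\psi^{q-2}<0$. Hence $1-S(u)\ge c\min\{1,u^2\}$.

Let $\theta'(t)=t^{-1/2-\gamma}$. For a constant $K>0$ to be chosen, define a curve in $\mathbb R\oplus_pL_p(\mathbb R)$ by

$$y^1(t)=t^{-\beta/q}\bigl(K^{1/q},\ \psi(\cdot-\theta(t))\bigr).$$

Its kernel is $P(s,t)(K+S(u))$, where $P(s,t)=s^{-\beta/q}t^{-\beta/p}$ and $u=\theta(t)-\theta(s)$.

For $i=0,1$ put $b^i(s,t)=-\langle x^i(t),(y^i)'(s)\rangle$. Differentiation gives $b^1(s,s)=\frac\beta q(K+1)e$ and

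$$b^1(s,t)+b^1(t,s)=\tfrac\beta q(K+S(u))U-V,$$

where

$$U=\frac{P(s,t)}s+\frac{P(t,s)}t,\qquad V=|S'(u)|\bigl(P(s,t)\theta'(s)-P(t,s)\theta'(t)\bigr).$$

The ratio of the two products in $V$ is $(t/s)^{1/2+\gamma+\beta/q-\beta/p}$, and this exponent lies in $(0,1)$. Since $\theta'(t)h\le u$, we obtain

$$0\le V\le|S'(u)|\,s^{-\beta}\theta'(t)\,h/s\le u|S'(u)|\,e\le C_0e,$$

with $C_0$ independent of $K$.

Let $B^\pm=b^1(s,s)+b^1(t,t)\pm\bigl(b^1(s,t)+b^1(t,s)\bigr)$. Fix $K$ with $\frac\beta q(K+1)\ge C_0+1$, so that $B^+\ge e$. We also have

$$B^-=\tfrac\beta q(K+1)\bigl(s^{-1-\beta/q}-t^{-1-\beta/q}\bigr)\bigl(s^{-\beta/p}-t^{-\beta/p}\bigr)+\tfrac\beta q(1-S(u))U+V .$$

All three terms are nonnegative. The first is at least $ce$ if $t\ge2s$, and the second is at least $cew$ if $t\le2s$. Thus

$$B^+\ge e,\qquad B^-\ge cew. \tag{3.1}$$

Because $1/s\le\sigma$, every partial derivative of $b^1$ of order $l\le3$ is

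$$O(s^{-\beta}\sigma^{l+1})\quad\text{on }[s/2,\infty)^2. \tag{3.2}$$

*Step 2. We sample the combined curve.*

Let $x=(x^0,x^1)$, $y=(y^0,y^1)$, $b=b^0+b^1$ and $\delta(t)=\|y(t)\|^{2-q}$. The function $\delta$ lies between two positive constants. Since $(\|y\|^q)'(t)=-q\,b(t,t)=O(t^{-1-\beta})$,

$$|\delta(t)-\delta(s)|\le C\min\{s^{-\beta},eh\}. \tag{3.3}$$

Start from a large $\tau_0$. By the intermediate value theorem, choose $\tau_n$ with $\tau_n-\delta(\tau_n)=\tau_{n-1}$. Put $\delta_n=\delta(\tau_n)$ and $x_n=\delta_nx(\tau_n)$. Then $Jx_n=y(\tau_n)$, $x_n\rightharpoonup0$ and $\inf\|x_n\|>0$. Moreover,

$$\langle x_k,a_n\rangle=\delta_n\delta_kM_{nk},\qquad M_{nk}=\int_0^1b(\tau_n-v\delta_n,\tau_k)\,dv .$$

Split $M=M^0+M^1$ according to $b=b^0+b^1$.

Fix $1\le n<k$, and let $s=\tau_n$, $t=\tau_k$ and $\varrho=\delta_n/\delta_k$. Note that $h\ge c$. Below, $o(\cdot)$ refers to $s\to\infty$ and is uniform in $t$. Put

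$$M^\pm=M_{nn}+M_{kk}\pm(M_{nk}+M_{kn}).$$

By (S2) and (3.2), each of these four entries differs from the corresponding value of $b$ by $O(s^{2\gamma-2}+s^{-\beta}\sigma^2)=o(e)$. With (S1), this gives

$$M^\pm=B^\pm+o(e),\qquad M_{nn}=\bigl(\tfrac\beta q(K+1)+o(1)\bigr)e. \tag{3.4}$$

For large $\tau_0$ all diagonal entries are therefore positive, which is (2.1) for equal indices. We also have the identity

$$\varrho M_{nn}+\varrho^{-1}M_{kk}=M_{nn}+M_{kk}+(\varrho-1)(M_{nn}-M_{kk})+\varrho^{-1}(\varrho-1)^2M_{kk}.$$

Hence (2.1) follows from

$$M^\pm\ge|\varrho-1|\,|M_{nn}-M_{kk}|. \tag{3.5}$$

The right side is $o(e)$ by (3.3) and (3.4). So (3.1) and (3.4) prove (3.5) for the plus sign, and for the minus sign when $\sigma h\ge1$.

*Step 3. We treat the minus sign when $\sigma h<1$.*

Here $ew=s^{-2-2\gamma-\beta}h^2$. By (S2) and $(1-\gamma)\kappa\ge9\gamma$, we have $\|x^0(t)-x^0(s)\|\le Cs^{-9\gamma}h$. The averages of $(y^0)'$ over $[\tau_{n-1},\tau_n]$ and $[\tau_{k-1},\tau_k]$ differ by at most $Cs^{2\gamma-2}h$.

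The contribution of $M^0$ to $M^-$ is, up to sign, the pairing of these two differences. It is therefore $O(s^{-2-7\gamma}h^2)=o(ew)$. The same bounds and $\|(y^0)'\|\le Cs^{\gamma-1}$ give

$$|M^0_{nn}-M^0_{kk}|\le Cs^{-1-8\gamma}h .$$

Next put $D(z)=b^1(z,s)-b^1(z,t)$, so that $B^-=D(s)-D(t)$. The contribution of $M^1$ to $M^-$ is

$$\int_0^1\bigl(D(s-v\delta_n)-D(t-v\delta_k)\bigr)\,dv .$$

By (3.2) and (3.3), it differs from $B^-$ by at most

$$Ch\sup_{z\ge s/2}|D''|+|\delta_n-\delta_k|\sup_{z\ge s/2}|D'|\le Cs^{-\beta}h^2(\sigma^4+e\sigma^3)=o(ew).$$

Finally, (3.2) gives $|M^1_{nn}-M^1_{kk}|\le Cs^{-\beta}\sigma^2h$. So the right side of (3.5) is at most

$$Ceh^2\bigl(s^{-1-8\gamma}+s^{-\beta}\sigma^2\bigr)=o(ew).$$

Now (3.1) yields (3.5) when $\tau_0$ is large. □

The next lemma is the core of the paper. A single plane must perform infinitely many frequency conversions, so the interactions between different conversions have to be cancelled.

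**Lemma 3.2** *Let $Z$ be a regular, two-dimensional, non-Euclidean space. Then a closed subspace of $Z\oplus_2\ell_2$ carries a slow curve with exponent $2$.*

*Proof* Identify $Z$ and $Z^*$ with $\mathbb R^2$ through the dot product. Let $Z_1$ be $\mathbb R^2$ with the norm $(|f|^2+\|f\|_Z^2)^{1/2}$. It is regular and non-Euclidean, and its inverse duality mapping $\varphi=(I+J_Z)^{-1}$ is Lipschitz.

For every separable Hilbert space $\mathcal H$, the space $Z_1\oplus_2\mathcal H$ embeds isometrically in $Z\oplus_2\ell_2$. We construct in such a space a curve

$$y=(\xi,\eta,z),\qquad x=(f,\eta,z),\qquad f=\varphi(\xi),$$

where $\eta$ and $z$ take values in Hilbert spaces. Complex Hilbert spaces are regarded as real ones. The defect is

$$\mathcal D(s,t)=\xi'(s)\cdot f(t)+\xi'(t)\cdot f(s)+\partial\langle\eta(s),\eta(t)\rangle+\partial\langle z(s),z(t)\rangle. \tag{3.6}$$

In this proof $h=s-t$.

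Take $m$, $\Xi$ and $\Phi$ from Lemma 2.3(a), and note that $\Phi$ is Lipschitz. Put $\kappa=1$, $\gamma=1/10$ and

$$\Lambda=m^{1/(1-\gamma)}>3,\qquad R_j=\Lambda^j,\qquad\omega_j=m^{-j}=R_j^{\gamma-1}. \tag{3.7}$$

Let $L_j=\lceil R_j^a\rceil$, where $a\in(0,\gamma/2]$ will be fixed in Step 4.

*Stage $j$* is the interval $[R_j,2R_j]$. Divide it into $L_j$ *slots* of length $d_j=R_j/L_j$. The letters $\nu,\nu'$ denote slots. Two slots of stages $j\le j'$ are *neighbors* if $R_{j'}\le L_jR_j$. A slot of stage $j$ has at most $CL_j^2$ neighbors.

*Step 1. We choose frequencies.*

Let $S_0(u)=\int_1^2\cos(vu)\,dv$, so that $|S_0(u)|\le2/|u|$. We claim that there are numbers $\lambda_\nu\in[\omega_j,2\omega_j]$, for $\nu$ in stage $j$, such that for all large $j$

$$\Bigl|\frac1{L_j}\sum_{\nu\text{ in stage }j}\cos(\lambda_\nu h)-S_0(\omega_jh)\Bigr|\le L_j^{-1/3}\qquad(|h|\le mR_j) \tag{3.8}$$

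and

$$\operatorname{dist}(l\lambda_\nu/\lambda_{\nu'},\mathbb Z)\ge L_j^{-5} \tag{3.9}$$

whenever $l\in\{1,m\}$, $\nu$ is in stage $j$, and $\nu'\ne\nu$ is a neighbor of $\nu$.

Choose the $\lambda_\nu$ independently and uniformly. For fixed $h$, Hoeffding's inequality shows that the left side of (3.8) exceeds $\frac12L_j^{-1/3}$ with probability at most $2\exp(-L_j^{1/3}/8)$. That side is $4\omega_j$-Lipschitz in $h$, so it suffices to check $CR_j^\gamma L_j$ values of $h$.

Given $\lambda_{\nu'}$, the ratio in (3.9) is uniform on an interval of length at least $1/(2L_j)$. Each condition (3.9) therefore fails with probability at most $CL_j^{-4}$, and stage $j$ has at most $CL_j^3$ such conditions.

The failure probabilities are summable in $j$, so the Borel–Cantelli lemma proves the claim. From now on we use only stages $j\ge j_0$, with $j_0$ large, and put $t_0=R_{j_0}$.

*Step 2. We define the main component $\eta$.*

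Fix $\chi\ge0$ in $C_c^\infty(0,1)$ with $\int\chi^2=1$. Let $\chi_\nu$ be its affine reparametrization to the slot $\nu$, so that $\int\chi_\nu^2=d_j$. In a direct sum of copies of $L_2((0,\infty);\mathbb C)$, define the unit vectors

$$\eta_j(t)=R_j^{-1/2}\bigoplus_{\nu\text{ in stage }j}\bigl(e^{im\lambda_\nu t}\chi_\nu(t+\cdot),\ e^{i\lambda_\nu t}\chi_\nu(t-\cdot)\bigr).$$

The kernel $G_j(s,t)=\langle\eta_j(s),\eta_j(t)\rangle$ vanishes for $|h|\ge d_j$. It satisfies

$$\partial G_j(s,t)=R_j^{-1}\sum_{\nu\text{ in stage }j}\chi_\nu(s)\chi_\nu(t)\bigl(\cos\lambda_\nu h-\cos m\lambda_\nu h\bigr). \tag{3.10}$$

Let $k(u)=\int\chi(v+u)\chi(v)\,dv$. Then

$$G_j(s,t)=\frac{k(h/d_j)}{L_j}\times\begin{cases}\sum_\nu\cos m\lambda_\nu h,&s,t\le R_j,\\[2pt] \sum_\nu\cos\lambda_\nu h,&s,t\ge2R_j.\end{cases}$$

Since $|k(u)-1|\le C|u|$, we have

$$|(k(h/d_j)-1)S_0(\omega_jh)|\le C/(\omega_jd_j)\le CL_j^{-1/3}.$$

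Using (3.8) and $m\omega_{j+1}=\omega_j$, we conclude that

$$G_j\text{ and }G_{j+1}\text{ both equal }S_0(\omega_jh)+O(L_j^{-1/3})\quad\text{for }s,t\in[2R_j,R_{j+1}]. \tag{3.11}$$

Choose smooth, compactly supported cutoffs $w_j(t)=w(t/R_j)$ with $\sum w_j^2=1$ and $w_j=1$ on stage $j$. We require that on the gap $[2R_j,R_{j+1}]$ only $w_j$ and $w_{j+1}$ are nonzero, and that they vary only on its middle third. Put $\eta=\bigoplus_jw_j\eta_j$. Then $\|\eta(t)\|=1$ and $\eta(t)\rightharpoonup0$.

Since $\partial G_j$ is supported where $w_j(s)w_j(t)=1$,

$$\partial\langle\eta(s),\eta(t)\rangle=\sum_j\partial G_j+\sum_j\partial\bigl(w_j(s)w_j(t)\bigr)G_j .$$

As $d_j=o(R_j)$, the last sum vanishes unless $s$ and $t$ lie in the same gap $[2R_j,R_{j+1}]$. On that gap, each factor $\partial(w_i(s)w_i(t))$ is $O(1/R_j)$. The sum of these factors vanishes at $s=t$, so it is $O(|h|/R_j^2)$. By (3.11) and the decay of $S_0$,

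$$\partial\langle\eta(s),\eta(t)\rangle=\sum_j\partial G_j(s,t)+O\bigl(\min\{s,t\}^{-1-a/3}\bigr). \tag{3.12}$$

*Step 3. We define the motion in the plane.*

For $\nu$ in stage $j$ let $\epsilon_\nu=(\lambda_\nu R_j)^{-1/2}$. Put

$$\xi(t)=\sum_\nu\epsilon_\nu\chi_\nu(t)\,\Xi(\lambda_\nu t).$$

The summands have disjoint supports and $\varphi$ is homogeneous, so $f(t)=\sum_\nu\epsilon_\nu\chi_\nu(t)\Phi(\lambda_\nu t)$.

Suppose that $s$ and $t$ lie in slots that are not neighbors, of stages $j<j'$ in either order. Then

$$|\xi'(s)\cdot f(t)|\le C\omega_j(R_jR_{j'})^{-\gamma/2}\le CR_j^{-1-a\gamma/2}. \tag{3.13}$$

Now let $s\in\nu$ and $t\in\nu'$, where $\nu$ and $\nu'$ are neighbors, possibly equal. Write $\Phi_l=c_l\cdot\Phi$, using the bilinear dot product. Apart from the term containing $\chi_\nu'(s)$, the product $\xi'(s)\cdot f(t)$ equals

$$\epsilon_\nu\epsilon_{\nu'}\chi_\nu(s)\chi_{\nu'}(t)\sum_{l\in\{1,m\}}\operatorname{Re}\bigl(il\lambda_\nu e^{il\lambda_\nu s}\,\Phi_l(\lambda_{\nu'}t)\bigr). \tag{3.14}$$

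Let $b_l=[e^{il\theta}\Phi_l]$. Define

$$\widetilde\Phi_l(\theta)=\begin{cases}\Phi_l(\theta)-b_le^{-il\theta},&\nu'=\nu,\\ \Phi_l(\theta),&\nu'\ne\nu.\end{cases}$$

The *nonresonant part* of (3.14) is obtained by replacing $\Phi_l$ with $\widetilde\Phi_l$. The remainder is the *resonant part*, which occurs only for $\nu'=\nu$.

We have $\operatorname{Re}(ilb_l)=[\Xi_l'\cdot\Phi]$. By (2.2), the resonant parts of $\xi'(s)\cdot f(t)$ and $\xi'(t)\cdot f(s)$ add up to

$$\epsilon_\nu^2\lambda_\nu\,\chi_\nu(s)\chi_\nu(t)\bigl(\cos m\lambda_\nu h-\cos\lambda_\nu h\bigr).$$

Since $\epsilon_\nu^2\lambda_\nu=1/R_j$, they cancel (3.10) exactly.

*Step 4. We cancel the nonresonant parts.*

For neighbors $\nu,\nu'$ and $l\in\{1,m\}$, put $\varsigma=l\lambda_\nu/\lambda_{\nu'}$. Let $\Psi=\Psi_{\nu l\nu'}$ be a $2\pi$-periodic solution of

$$\Psi'+i\varsigma\Psi=-i\varsigma\widetilde\Phi_l. \tag{3.15}$$

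If $\nu'=\nu$, a solution independent of $\nu$ exists because $[e^{il\theta}\widetilde\Phi_l]=0$. Otherwise $\varsigma\notin\mathbb Z$, and we take

$$\Psi(\theta)=\frac{-i\varsigma}{1-e^{-2\pi i\varsigma}}\int_0^{2\pi}e^{-i\varsigma v}\Phi_l(\theta-v)\,dv .$$

Define $z$ by its complex coordinates

$$z_{\nu l}(t)=\epsilon_\nu^{1/2}\Bigl(\chi_\nu(t)e^{il\lambda_\nu t}+\overline{g_{\nu l}(t)}\Bigr),\qquad g_{\nu l}(t)=\sum_{\nu'}\epsilon_{\nu'}\chi_{\nu'}(t)\Psi_{\nu l\nu'}(\lambda_{\nu'}t),$$

where $\nu'$ runs over the neighbors of $\nu$. The kernel of $z_{\nu l}$ is $\epsilon_\nu$ times

$$\begin{aligned}&\chi_\nu(s)\chi_\nu(t)\cos(l\lambda_\nu h)+\operatorname{Re}\bigl(\chi_\nu(s)e^{il\lambda_\nu s}g_{\nu l}(t)\bigr)\\&\qquad+\operatorname{Re}\bigl(\chi_\nu(t)e^{il\lambda_\nu t}g_{\nu l}(s)\bigr)+\operatorname{Re}\bigl(\overline{g_{\nu l}(s)}\,g_{\nu l}(t)\bigr).\end{aligned} \tag{3.16}$$

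By (3.15),

$$\partial\bigl(e^{il\lambda_\nu s}\Psi(\lambda_{\nu'}t)\bigr)=-il\lambda_\nu e^{il\lambda_\nu s}\widetilde\Phi_l(\lambda_{\nu'}t).$$

So in (3.6) the two middle terms of (3.16) cancel the nonresonant parts, up to terms in which an envelope $\chi_\nu$ or $\chi_{\nu'}$ is differentiated.

We now bound the leftover terms. They vanish unless both times lie in slots. Let the earlier time lie in stage $j$, and write $R$, $\omega$, $L$ for the parameters of that stage. Put $\epsilon=R^{-\gamma/2}$, so that $\epsilon^2\omega=1/R$. Write $U\lesssim V$ for $U\le CL^{C'}V$, where $C'$ is an absolute constant, independent of $a$.

Only slots within two neighbor steps of stage $j$ contribute. Their number is $\lesssim1$, and their parameters agree with $R$, $\omega$, $\epsilon$ up to factors $\lesssim1$. By (3.9) and (3.15), the quantities $|\Psi|$, $|\Psi'|$ and the Lipschitz constant of $\Psi'$ are all $\lesssim1$. Hence, almost everywhere,

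$$|\chi_\nu'|\lesssim1/R,\qquad|g_{\nu l}|\lesssim\epsilon,\qquad|g_{\nu l}'|\lesssim\epsilon\omega,\qquad|g_{\nu l}''|\lesssim\epsilon\omega^2 .$$

The leftover contributions to (3.6) are therefore as follows.

- The first term of (3.16) contributes $\lesssim\epsilon/R$, because $\partial h=0$.
- The last term of (3.16) contributes $\lesssim\epsilon^3\omega=\epsilon/R$.
- The differentiated envelopes in the middle terms, and those omitted from (3.14), contribute $\lesssim\epsilon^2/R$.

Also $\|z\|\lesssim\epsilon^{1/2}$, $\|z'\|\lesssim\epsilon^{1/2}\omega$ and $\|z''\|\lesssim\epsilon^{1/2}\omega^2$ on stage $j$.

Fix $a$ so small that $L^{C'}\le CR^{\gamma/8}$ in all these estimates. Together with (3.12) and (3.13), they give (S1).

The derivative $y'$ is locally Lipschitz, with $\|y'\|\le C\omega_j$ and $\|y''\|\le C\omega_j^2$ almost everywhere on $[R_j,R_{j+1}]$. As $\varphi$ is Lipschitz, (S2) follows. Finally, $f(t)\to0$ and $z(t)\to0$, so the properties of $\eta$ give (S3). □

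In $L_p$ every conversion can use fresh coordinates, which makes the construction shorter.

**Lemma 3.3** *Let $1<p<\infty$ and $p\ne2$. There is a slow curve with exponent $p$ in a space $L_p(\Sigma)$, where $\Sigma$ is a countable disjoint union of compact blocks of finite measure. On each block, the function $x(t)$ is continuous for every $t$ and is zero for all large $t$.*

*Proof* Take $m$, $\Xi$ and $\Phi$ from Lemma 2.3(b). Put $\kappa=\min\{1,q-1\}$ and $\gamma=\kappa/10$, and define $\Lambda$, $R_j$, $\omega_j$ by (3.7). Let

$$\chi(t)=c\,\bigl((t-1)(\Lambda-t)\bigr)_+^N,\qquad\int\chi^q=1,\qquad w(t)=\Bigl(\int_{t/\Lambda}^t\chi^q\Bigr)^{1/q}.$$

Choose $N$ so large that $\chi$, $\chi^{q-1}$, $w$ and $w^{q-1}$ are $C^2$. For $j\ge0$ set

$$\chi_j=\chi(\cdot/R_j),\qquad w_j=w(\cdot/R_j),\qquad\pi_j=\chi_j^q/R_j .$$

Then $(w_j^q)'=\pi_j-\pi_{j+1}$, and $\sum_jw_j^q=1$ on $[t_0,\infty)$ for $t_0=\Lambda$.

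For each $j$ we use two blocks, with coordinates $(v,\theta)\in[-2,2]\times[0,2\pi]$. Write $u=\omega_j(s-t)$.

*The first block* carries the measure $\rho_0(v)\,dv\,d\theta/2\pi$, where $\rho_0\ge0$ is a fixed nonzero function in $C_c^\infty(1,2)$. On it we put

$$y(t)=w_j(t)\cos(v\omega_jt+\theta).$$

The kernel is $w_j(s)w_j(t)^{q-1}S_1(u)$, where $S_1(u)=[|\cos|^q]\int\cos(vu)\rho_0(v)\,dv$ is an even Schwartz function. The defect is

$$\begin{aligned}&\omega_jS_1'(u)\bigl(w_j(s)w_j(t)^{q-1}-w_j(t)w_j(s)^{q-1}\bigr)\\&\qquad+S_1(u)\bigl(w_j'(s)w_j(t)^{q-1}+w_j'(t)w_j(s)^{q-1}\bigr).\end{aligned}$$

Expand the envelopes in $s$ about $t$. Since $u^2S_1'(u)$ and $uS_1(u)$ are bounded, the defect equals

$$(\pi_j-\pi_{j+1})(t)\,\widetilde S(u)+O(R_j^{-1-\gamma}),\qquad\widetilde S(u)=\frac{2S_1(u)+(2-q)uS_1'(u)}q. \tag{3.17}$$

Integration by parts gives $\widetilde S(u)=\int\cos(vu)\widetilde\rho(v)\,dv$ for a real function $\widetilde\rho\in C_c^\infty(1,2)$.

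*The second block* carries the measure $\rho_1(v)\,dv\,d\theta/2\pi$. Here $\rho_1\ge0$ lies in $C_c^\infty(-2,2)$ and satisfies

$$v\bigl(\rho_1(v)-\rho_1(-v)\bigr)=\widetilde\rho(v)\qquad(v>0).$$

Such a function is obtained by adding a large even bump to $\widetilde\rho(v)/v$. On this block we put

$$y(t)=R_j^{-\gamma/q}\chi_j(t)\,\Xi(v\omega_jt+\theta).$$

The kernel is $R_j^{-\gamma}\chi_j(s)\chi_j(t)^{q-1}\Gamma(u)$, where $\Gamma(u)=\int[\Xi(\cdot+vu)\Phi]\rho_1(v)\,dv$ is a Schwartz function. By (2.3),

$$\Gamma'(u)+\Gamma'(-u)=\widetilde S(mu)-\widetilde S(u).$$

Since $R_j^{-\gamma}\omega_j=1/R_j$, expanding the envelopes as before shows that the defect is

$$\pi_j(t)\bigl(\widetilde S(mu)-\widetilde S(u)\bigr)+O(R_j^{-1-\gamma}). \tag{3.18}$$

For $t\in[R_j,R_{j+1}]$, only the first blocks of indices $j-1$ and $j$ and the second block of index $j$ contribute. Since $\omega_{j-1}=m\omega_j$, their main terms in (3.17) and (3.18) add up to zero. Thus $\mathcal D(s,t)=O(t^{-1-\gamma})$, which gives (S1).

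On the same interval, $\|y'\|_q\le C\omega_j$ and $\|y''\|_q\le C\omega_j^2$. The map $y\mapsto y^{\langle q-1\rangle}$ is $\kappa$-Hölder from bounded subsets of $L_q$ to $L_p$, so (S2) holds. Finally, $S_1(0)\le\|y(t)\|_q^q\le C$, and $y(t)$ eventually vanishes on each block. This gives (S3). □

**Theorem 3.4** *Let $X$ be a reflexive, smooth and strictly convex Banach space. Suppose that $X$ contains an isometric copy of either*

*(a) $\ell_2\oplus_2Z$, where $Z$ is two-dimensional and not Euclidean, or*

*(b) $\ell_p$, where $1<p<\infty$ and $p\ne2$.*

*Then for every $r>0$ there are an odd maximal monotone operator $A\subset X\times X^*$ and a point $x_0\in X$ such that the sequence generated by Algorithm 3.1 satisfies $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$.*

*Proof* By Lemma 2.2, it suffices to find, in the space (a) or (b), an admissible weakly null sequence that stays away from zero.

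In case (a), such a sequence is given by Lemmas 3.1 and 3.2, since $\ell_2\oplus_2\mathbb R\oplus_2L_2(\mathbb R)$ is isometric to $\ell_2$.

In case (b), Lemmas 3.1 and 3.3 give such a sequence in $L_p(\Sigma)\oplus_p\mathbb R\oplus_pL_p(\mathbb R)$. Regard the unit intervals in the last summand as further blocks. By construction, on each block all the functions $x_n$ are continuous and only finitely many are nonzero.

Consider, on one block, the finite array of continuous functions $x_kx_n^{\langle p-1\rangle}$. Its mean lies in the convex hull of its range, because that hull is compact. We can therefore replace the measure on the block by a finitely supported one without changing any integral of the array.

Doing this on every block produces a sequence in $\ell_p$ with the same numbers $\langle x_k,J_px_n\rangle$. It has the same norms and the same numbers $\langle x_k,Jx_n\rangle$, so it is admissible. It is bounded and tends to zero in each coordinate, so it is weakly null. □

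**Theorem 3.5** *Let $H$ be an infinite-dimensional Hilbert space, let $E$ be reflexive, smooth and strictly convex, and let $r>0$. The following are equivalent:*

*(1) $E$ is a Hilbert space in its given norm.*

*(2) In $H\oplus_2E$, Algorithm 3.1 converges strongly for every odd maximal monotone operator and every starting point.*

*Proof* In a Hilbert space, $J_r^A$ is odd and firmly nonexpansive and fixes $0$. It is thus asymptotically regular, and [2, Theorem 1.1] gives (2).

If (1) fails, then the parallelogram law fails in some plane $Z\subset E$, and Theorem 3.4(a) applies. □

*Remark 3.6* Let $A$ be odd and $a_n=Jx_{n-1}-Jx_n$. Algorithm 3.1 satisfies

$$\phi(x_n,x_{n-1})+2\langle x_n,a_n\rangle=\|x_{n-1}\|^2-\|x_n\|^2, \tag{3.19}$$

and both terms on the left are nonnegative. If $X$ is uniformly convex, Lemma 2.1 shows that $J_r^A$ is asymptotically regular. In such spaces, the resolvents of Theorem 3.4 satisfy every hypothesis of [2, Theorem 1.1] except nonexpansiveness.

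### 3.3 Strong convergence analysis for Algorithm 3.2

When the Banach space occurs only as the target of $T$, the argument of [2] can be adapted. The mapping being iterated need not be nonexpansive, but the resulting errors are summable along an orbit.

**Theorem 3.7** *If $A$ and $B$ are odd, then the sequence generated by Algorithm 3.2 converges strongly to a solution of (1.1).*

*Proof* Write $Q=Q_\mu^B$ and $F=T^*J(I-Q)T$. Since $J(u-Qu)\in\mu B(Qu)$, the monotonicity of $J$ and $B$ shows that $F$ is monotone. Moreover, $F$ is odd and $\langle x,Fx\rangle\ge\|(I-Q)Tx\|^2$.

Put $v_n=w_n-\lambda Fw_n$. Firm nonexpansiveness of $J_r^A$ gives

$$\|x_{n+1}\|^2\le\|w_n\|^2-\lambda(2-\lambda\|T\|^2)\|(I-Q)Tw_n\|^2-\|v_n-x_{n+1}\|^2 .$$

Because $\sum\|w_n-x_n\|<\infty$, the norms $\|x_n\|$ converge to some $d$, and the two subtracted terms are summable. Hence $\sum\|Fw_n\|^2<\infty$ and $x_{n+1}-x_n\to0$.

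Since $J_r^A$ is odd and nonexpansive, and $F$ is odd and monotone,

$$\|x_{n+1}+x_{k+1}\|^2\le\|w_n+w_k\|^2+\lambda^2\|Fw_n+Fw_k\|^2\le\|x_n+x_k\|^2+\varepsilon_n+\varepsilon_k .$$

Here $\varepsilon_n=C\|w_n-x_n\|+2\lambda^2\|Fw_n\|^2$ is summable. For $k\ge n$ it follows that

$$4d^2=\lim_{i\to\infty}\|x_{n+i}+x_{k+i}\|^2\le\|x_n+x_k\|^2+2\sum_{i\ge n}\varepsilon_i .$$

By the parallelogram law, $\{x_n\}$ is a Cauchy sequence. Let $x$ be its limit. Passing to the limit in

$$v_n-x_{n+1}\in rAx_{n+1},\qquad J(I-Q)Tw_n\in\mu B(QTw_n),$$

we obtain $0\in Ax$ and $0\in B(Tx)$. □

## 4 Applications

Problem (1.1), with $T:H\to E$, can also be approached by proximal steps on the graph of $T$. This requires no estimate of $\|T\|$.

Let $H_T$ be $H$ with the norm $(\|x\|^2+\|Tx\|^2)^{1/2}$. Its duality mapping is $J_T=I+T^*JT$, and the proximal scheme is

$$J_Tx_n\in J_Tx_{n+1}+r(A+T^*BT)x_{n+1}. \tag{4.1}$$

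**Theorem 4.1** *Let $H$, $E$ and $r$ be as in Theorem 3.5. If $E$ is a Hilbert space and $A$, $B$ are odd and maximal monotone, then every sequence satisfying (4.1) converges strongly. If $E$ is not a Hilbert space, this fails, even with $B=0$ and an operator $T$ of rank two and arbitrarily small norm.*

*Proof* The operator $A+T^*BT$ is odd and monotone, so every sequence satisfying (4.1) is admissible in $H_T$. If $E$ is a Hilbert space, then so is $H_T$, and Lemma 2.2 and [2] apply.

Otherwise, let $T$ map $H$ onto a non-Euclidean plane in $E$. Then $H_T=\ker T\oplus_2Z$ for a non-Euclidean plane $Z$, and Theorem 3.4 applies. □

The operators of Theorem 3.4 are far from being subdifferentials. Following Brézis and Browder [20], a monotone operator $A$ is *angle-bounded* if, for some $\sigma>0$,

$$\langle z-y,x^*-z^*\rangle\le\sigma\langle x-y,x^*-y^*\rangle$$

for all $(x,x^*),(y,y^*),(z,z^*)\in A$. Subdifferentials satisfy this with $\sigma=1$. The next proof adapts Bruck's comparison with the reflection of a later point of the orbit [3].

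**Theorem 4.2** *Let $X$ be uniformly convex and smooth, and let $A$ be odd, angle-bounded and maximal monotone. Then Algorithm 3.1 converges strongly to a zero of $A$.*

*Proof* Put $e_n=\langle x_n,a_n\rangle\ge0$. By (3.19), $\sum e_n<\infty$ and $\|x_n\|$ converges.

Either infinitely many $e_n$ vanish, or they are eventually positive and tend to zero. In both cases there are $n_0$ and infinitely many $N$ with $e_N\le e_k$ for $n_0\le k\le N$.

Apply angle-boundedness with $x=x_k$, $y=0$ and $z=-x_N$. This gives $-\langle x_N,a_k\rangle\le e_N+\sigma e_k$. For such $N$ and $n_0\le n<N$, we obtain from (3.19)

$$\phi(x_N,x_n)=\|x_n\|^2-\|x_N\|^2-2\sum_{k=n+1}^N\langle x_N,a_k\rangle\le(2+\sigma)\bigl(\|x_n\|^2-\|x_N\|^2\bigr).$$

By Lemma 2.1, $\|x_N-x_n\|\to0$ as $n\to\infty$, uniformly over these $N>n$. So $\{x_n\}$ is a Cauchy sequence. Its limit is a zero of $A$, because $a_n\in rAx_n$ and $a_n\rightharpoonup0$. □

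## 5 Examples

*Example 5.1* For $\varepsilon>0$, give $\ell_2$ the norm

$$\|x\|_\varepsilon^2=\sum_{i\ge1}x(i)^2+\varepsilon\bigl(x(1)^4+x(2)^4\bigr)^{1/2}.$$

This space is 2-uniformly convex and 2-uniformly smooth, and its duality mapping is weakly sequentially continuous. It therefore satisfies the geometric assumptions of [12] and [15]. Nevertheless, Theorem 3.4(a) applies for every $\varepsilon>0$.

*Example 5.2* Let $1<p<\infty$ and $p\ne2$. Every infinite-dimensional $L_p$ space contains $\ell_p$ isometrically. So do the Sobolev spaces $W^{k,p}$ on nonempty open sets, with their usual $p$-sum norms, and the Schatten class $S_p$ on $\ell_2$. Theorem 3.4(b) applies to all of them.

*Example 5.3* Let $E\ne\{0\}$ be regular and $1<p<\infty$. Combining the two cases of Theorem 3.4, Algorithm 3.1 converges strongly for all odd maximal monotone operators on $\ell_p(E)$ if and only if $p=2$ and $E$ is a Hilbert space.

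## 6 Conclusion

The two spaces in a split problem play different roles. With a Hilbert domain and a constant step size in $(0,2/\|T\|^2)$, oddness gives strong convergence for every regular target space. In the space where the proximal step is taken, one non-Euclidean plane added to $\ell_2$ is enough to destroy strong convergence.

Two questions are not settled here. Our construction does not ensure that the operators are linear. Also, we have not proved failure in every infinite-dimensional non-Hilbert space, only in the spaces covered by Theorem 3.4.
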